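\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\rav}{r_{\mathsf{av}}}
\newcommand{\cav}{c_{\mathsf{av}}}
\newcommand{\Rav}{R_{\mathsf{av}}}
\newcommand{\Cav}{C_{\mathsf{av}}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\halt}{\mathsf{halt}}

\title{Undecidability of the Infinite-Horizon Robot Routing Problem\\ with Probabilistic Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the robot routing problem of Dimitrova, Gavran, Majumdar, Prabhu and Soudjani, rewards appear at the nodes of a finite graph at expected rate $\lambda$, an uncollected reward survives each step with probability $\gamma$, and a robot walks the graph to maximize its limit-average reward. We study the extension, proposed by those authors, in which the robot's moves are probabilistic.

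We show that it is undecidable whether the optimal value is at least a given rational, although the value can be approximated to any precision. This holds for every fixed rational $\lambda>0$ and $\gamma\in(0,1)$ shared by all nodes. It holds even if, for a fixed rational $\eta\in(0,1)$, every action has one outcome of probability at least $1-\eta$. For each such choice of parameters there is also a graph on which the robot can act optimally as a function of its position and the times since the last visits, but no computable such function and no deterministic finite-memory strategy is optimal.

In contrast, in the two-player turn-based version, with no probabilistic moves and with rational discounting factors below $1$, the robot has an optimal finite-memory strategy and the same decision problem is decidable.
\end{abstract}

\section{Introduction}

In many routing and monitoring tasks, the benefit of visiting a location grows with the time since it was last served and then levels off, because requests that wait too long are withdrawn. The \emph{robot routing problem} of Dimitrova, Gavran, Majumdar, Prabhu and Soudjani~\cite{DGMPS17} is a minimal model of this effect. A robot moves in a finite directed graph. When it enters a node last visited $a$ steps earlier, it collects expected reward $\lambda(1+\gamma+\dots+\gamma^{a-1})$. We call $a$ the \emph{age} of the node. Over an infinite horizon, the goal is to maximize the limit-average reward.

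Dimitrova et al.\ proved that comparing the optimal value with a threshold is NP-hard, and they approximated the value by truncating the ages. They asked whether finite memory suffices for optimality and whether the problem can be solved exactly. They also described a two-player version, and proposed as future work a version with probabilistic uncertainty in the robot's transitions.

As an illustration of the last version, think of a courier who is occasionally diverted at an intersection. She always sees where she is, and she knows when she last served each address. Her motion is a finite, fully observable Markov decision process (MDP), and the influence of the distant past on her reward fades exponentially. One might expect her to be able to plan optimally, perhaps at a high computational price.

We show that she cannot. With probabilistic transitions, the infinite-horizon value decision problem is undecidable. This is so in the most uniform case of the model, where all nodes have the same fixed $\lambda>0$ and $\gamma\in(0,1)$, and for any fixed positive bound on the probability of a diversion. There are also graphs on which no computable rule mapping position and ages to actions is optimal. If the diversions are chosen by an adversary and all discounting factors are below $1$, then finite memory suffices and the decision problem is decidable.

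The undecidability proof faces two obstacles. First, with a single discounting factor the rewards are affine in the numbers $\gamma^{a}$. They let the robot compare the times of two past visits, but they give no evident way to compare the \emph{lengths} of two past intervals. We build a gadget that calls itself on randomly generated arguments and whose optimal value is exactly $\theta^{3a}$, although all its rewards are affine in terms $\theta^a$. Here $\theta$ is the discounting factor on a coarser time scale. The gadget supplies further discounting factors, and with them the robot can test multiplication by constants.

Second, the model has no free control states: every node has an age and contributes to the reward. The tests are decided by exponentially small differences, so these contributions must cancel exactly. We store the control state in the point at which the robot enters a ring of nodes, and we cancel the side effects by summing over the multiplicative group of a prime field.

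\subparagraph*{Related work}
The closest work is~\cite{DGMPS17}, whose reward structure, augmented graph and truncation we use. Kla\v{s}ka et al.~\cite{KKMR23} study deterministic moves with payoffs that are eventually affine functions of the age. They prove that optimal periodic schedules exist and that the problem is PSPACE-hard. Recharging bandits~\cite{KI18} have concave age-dependent rewards and no graph. Pinwheel scheduling, recently shown to be PSPACE-complete~\cite{Fot26}, imposes deadlines on the ages and therefore has a finite state space. To the best of our knowledge, the decidability of robot routing with probabilistic transitions has not been settled before.

The undecidability of planning in partially observable MDPs~\cite{MHC03} rests on the hidden state of a probabilistic automaton. In our problem, the observed path determines the expected reward. For several non-classical objectives in fully observable MDPs, Piribauer and Baier~\cite{PB23} prove hardness for the Positivity problem of linear recurrences.

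Closer in spirit are the undecidability results for priced probabilistic timed automata~\cite{BCJ09} and weighted timed games~\cite{BJM15}. The latter paper also exhibits a class in which the value is approximable but the value problem is undecidable. We follow the familiar pattern of checking a counter machine through payoffs. Those proofs, however, use dense time, guards and freely placed clock resets, none of which is available here.

We borrow three further ideas. Encoding two counters in one integer is due to Minsky~\cite{Minsky67}. A ring whose exit reveals its entry appears in the reduction of Noon and Bean~\cite{NB93} for the generalized traveling salesman problem. Folding a strategy tree at leaves that dominate an ancestor is standard for multi-dimensional energy games~\cite{BJK10,CDHR10}.

\subparagraph*{Contributions}
In the first two items, $\lambda>0$ and $\gamma\in(0,1)$ are arbitrary fixed rationals shared by all nodes.
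\begin{itemize}
\item With probabilistic transitions, the infinite-horizon value decision problem is $\Pi^0_1$-complete, even on strongly connected graphs with arbitrarily small noise (Theorem~\ref{thm:main}).
\item On one such graph, optimal age-based strategies exist but none is computable, and no deterministic finite-memory strategy is optimal (Theorem~\ref{thm:strategy}).
\item In two-player turn-based games without probabilistic moves, with node-dependent rational parameters and all discounting factors below $1$, finite memory suffices for the robot and the value decision problem is decidable (Theorem~\ref{thm:games}).
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

\subparagraph*{Preliminaries and notation}
We write $\mathbb N=\{0,1,\dots\}$, $\mathbb Z_+=\{1,2,\dots\}$, $\mathbb Z_m$ for the integers modulo $m$, and $(t)^+=\max\{t,0\}$. Let $G=(V,E)$ be a finite directed graph in which every node has a successor. For a path $\pi$, the \emph{age} $\Last_\pi(t,v)$ is $t-j$ for the largest $j<t$ with $\pi[j]=v$, and is $t+1$ if there is no such $j$. The \emph{augmented node} at time $t$ consists of $\pi[t]$ and the vector of all ages. In one step, the age of the node just left becomes $1$ and all other ages increase by $1$.

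\subparagraph*{Reward and cost functions}
Each node has a rational rate $\lambda(v)\ge0$ and a rational discounting factor $\gamma(v)\in(0,1)$. As in~\cite{DGMPS17}, the reward processes are unobserved and independent of the motion, so only their expectations matter. A visit to $v$ at age $a$ yields $f_v(a)$, and an infinite path $\pi$ yields $\rav(\pi)$, where
\[
f_v(a)=\lambda(v)\frac{1-\gamma(v)^a}{1-\gamma(v)},\qquad
\rav(\pi)=\liminf_{N\to\infty}\frac1{N+1}\sum_{t=0}^N f_{\pi[t]}\bigl(\Last_\pi(t,\pi[t])\bigr).
\]
If $\lambda$ and $\gamma$ are node-invariant, we say that a visit at age $a$ has \emph{cost} $\gamma^a$. We write $\cav(\pi)$ for the limit superior of the average cost, so that $\rav(\pi)=\frac{\lambda}{1-\gamma}(1-\cav(\pi))$.

\subparagraph*{Problem setting}
A \emph{probabilistic graph} has, at each node $v$, a finite nonempty set of \emph{actions}. Each action carries a rational probability distribution on the successors of $v$. The graph has \emph{noise at most $\eta$} if every action gives probability at least $1-\eta$ to a single successor.

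A \emph{strategy} chooses actions, possibly at random, as a function of the history. It is \emph{age-based} if its action is a deterministic function of the current augmented node. It is \emph{finite-memory} if its action is the output of a deterministic finite automaton reading the visited nodes. For paths starting at $v$ we put
\[
\Rav(v)=\sup_\sigma\E^\sigma[\rav(\pi)],\qquad \Cav(v)=\inf_\sigma\E^\sigma[\cav(\pi)].
\]
A strategy is \emph{optimal} if it attains $\Rav(v)$. With noise $0$, this is the value studied in~\cite{DGMPS17}.

\begin{example}
Take two nodes, each with one action, which moves to the other node with probability $1-\eta$ and stays in place otherwise. The return time is $1$ with probability $\eta$, and is $a\ge2$ with probability $(1-\eta)^2\eta^{a-2}$. Hence $\Cav=\eta\gamma+(1-\eta)^2\gamma^2/(1-\eta\gamma)$. For $0<\eta<1$, every age occurs with positive frequency, so capping the ages always changes the value.
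\end{example}

\begin{definition}[Value Decision Problem]
Given a probabilistic graph, the functions $\lambda$ and $\gamma$, a node $v_0$ and a rational $R$, decide whether $\Rav(v_0)\ge R$.
\end{definition}

The following routine facts are proved in the appendix.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] The value $\Rav(v_0)$ can be computed to any given precision. It does not change if the expectation is moved inside the limit inferior.
\item[(b)] Let $\gamma$ be node-invariant, and let $\pi$ be generated by a finite irreducible Markov chain with rational probabilities whose states are labeled by nodes. Then the average cost converges almost surely to a computable rational constant.
\end{enumerate}
\end{lemma}

\section{Probabilistic Transitions: Deciding $\Rav(v)\ge R$}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
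Fix rationals $\lambda>0$ and $\gamma,\eta\in(0,1)$. The value decision problem with node-invariant parameters $\lambda$ and $\gamma$ is $\Pi^0_1$-complete, and hence undecidable, on strongly connected probabilistic graphs with noise at most $\eta$.
\end{theorem}

The reduction passes through systems of Bellman equations over the ages of three letters. We first encode a counter machine in such a system, and then encode the system in a graph.

\subsection{Age Equations}

Let $\Sigma=\{x,y,o\}$, and write $\bar x=y$ and $\bar y=x$. A vector $b\in\mathbb N^\Sigma$ records, for each letter, how many letters have been read since its last occurrence. Reading $z$ turns $b$ into the vector $b\cdot z$, in which entry $z$ is $0$ and the other entries are increased by $1$. Let $b^0$ be the vector with $(b_x,b_y,b_o)=(0,1,2)$.

\begin{definition}[$\theta$-system]
Let $\theta\in(0,1/4]$ be rational. A \emph{$\theta$-system} $\mathcal E$ has finitely many unknown functions $U_q\colon\mathbb N^\Sigma\to\mathbb R$, indexed by $q\in Q$, and an initial index $q_0$. For each $q$ it states that $U_q(b)$ is the maximum of a finite nonempty set of \emph{options}. An option is an expression
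\begin{equation}\label{eq:option}
c+\sum_{z\in\Sigma}c_z\,\theta^{b_z}+\sum_{z\in\Sigma,\;q'\in Q}p_{z,q'}\,U_{q'}(b\cdot z)
\end{equation}
with rational coefficients, in which all $p_{z,q'}\ge0$ and the \emph{weight} $\sum p_{z,q'}$ is at most $3\theta$.
\end{definition}

The right-hand sides define a contraction in the supremum norm, so there is a unique bounded solution. We put $\val(\mathcal E)=U_{q_0}(b^0)$. The \emph{shortfall} of an option of $q$ at $b$ is $U_q(b)$ minus the value of that option. When we write a term outside a maximum, it belongs to every option.

\subparagraph*{Generating new discounting factors}
An option may mention $\theta^{b_z}$ but not its powers. The next lemma removes this restriction. For $k\in\{2,3,4\}$ and $n\in\mathbb N$, let
\[
H_k(n)=\sum_{w\ge0}\theta^{(2k-3)w}\bigl(\theta^{n+w-2}-\theta^{3w}\bigr)^+,
\qquad
\alpha_k=\frac1{\theta^kH_k(0)+H_k(1)}.
\]
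For $n\in\{0,1\}$ all terms are positive, so $H_k(n)=\theta^{n-2}/(1-\theta^{2k-2})-1/(1-\theta^{2k})$. Thus $\alpha_k$ is a positive rational. The term $w=0$ gives $H_k(1)\ge\theta^{-1}-1$, whence $\alpha_k(1+\theta^k)\le2\theta$.

Introduce twelve unknowns $W_{k,z,i}$, for $k\in\{2,3,4\}$, $z\in\{x,y\}$ and $i\in\{0,1\}$. With the abbreviation
\[
\Phi_{k,z}(b)=\alpha_k\Bigl(\theta^kW_{k,z,0}(b\cdot\bar z)+W_{k,z,1}(b\cdot\bar z)-\frac1{1-\theta^k}\Bigr),
\]
their equations are
\begin{equation}\label{eq:W}
W_{k,z,i}(b)=\theta^{2k-3}\,W_{k,z,i}(b\cdot o)+\max\bigl\{\theta^{i-3}\theta^{b_z},\ \Phi_{3,\bar z}(b)\bigr\}.
\end{equation}
The expression $\Phi_{k,z}$ has weight at most $2\theta$, so both options have weight at most $3\theta$.

\begin{lemma}\label{lem:powers}
In the bounded solution of~\eqref{eq:W}, we have $\Phi_{k,z}(b)=\theta^{kb_z}$ for all $b$.
\end{lemma}

\begin{proof}
In $H_k(n+2)$, the term $w=0$ vanishes, and the term $w+1$ is $\theta^{2k}$ times the term $w$ of $H_k(n)$. Hence $H_k(n+2)=\theta^{2k}H_k(n)$. It follows that $\theta^kH_k(n)+H_k(n+1)$ is multiplied by $\theta^k$ when $n$ increases by one. Therefore
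\begin{equation}\label{eq:H}
\alpha_k\bigl(\theta^kH_k(n)+H_k(n+1)\bigr)=\theta^{kn}.
\end{equation}
Consider the bounded candidate
\[
W_{k,z,i}(b)=\sum_{w\ge0}\theta^{(2k-3)w}\max\bigl\{\theta^{b_z+w+i-3},\ \theta^{3(b_{\bar z}+w)}\bigr\}.
\]
It satisfies $W_{k,z,i}(b\cdot\bar z)=H_k(b_z+i)+1/(1-\theta^{2k})$. By~\eqref{eq:H}, it gives $\Phi_{k,z}(b)=\theta^{kb_z}$, and in particular $\Phi_{3,\bar z}(b)=\theta^{3b_{\bar z}}$. Splitting off the term $w=0$ now shows that the candidate satisfies~\eqref{eq:W}. By uniqueness it is the bounded solution.
\end{proof}

We also put $\Phi_{1,z}(b)=\theta^{b_z}$.

\subsection{Simulating a Counter Machine}\label{sec:machine}

A \emph{machine} has a finite set $L$ of locations, including a start location $\ell_0$ and a location $\halt$. Its register holds a number $w\in\mathbb Z_+$. For $\ell\ne\halt$ it has an instruction
\[
\step(\ell,w)=(\ell',\mu)\in L\times\{1,2,3,\tfrac12,\tfrac13\},
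\]
which depends only on $\ell$ and $w\bmod6$ and is such that $\mu w$ is an integer. The configuration $(\ell,w)$ is followed by $(\ell',\mu w)$. Writing $w=2^{c_1}3^{c_2}$ turns any two-counter machine into such a machine. Hence non-halting from $(\ell_0,1)$ is $\Pi^0_1$-complete~\cite{Minsky67}.

Think of a word $x\,o^*\,y\,o^*\,x\,o^*\cdots$ as a sequence of \emph{segments}, each beginning with a marker $x$ or $y$. The segment lengths are proposed values of the register. We add to~\eqref{eq:W} unknowns $X^g_{\ell,\mu,j,z}$ with the following meaning. The current segment has marker $z\in\{x,y\}$, and its length so far is $j\in\mathbb Z_6$ modulo $6$. It proposes the register value at location $\ell$, and it should be $\mu$ times as long as the previous segment. The flag $g\in\{0,1\}$ is $1$ as long as every segment has been declared correct.

Write $\mu=e/e'$ in lowest terms, so that $e\le3$ and $e+e'\le4$. The equation is
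\begin{equation}\label{eq:X}
X^g_{\ell,\mu,j,z}(b)=\theta\,X^g_{\ell,\mu,j+1,z}(b\cdot o)
+\max\Bigl\{u+M^0,\ \ u'+M^0,\ \ \tfrac23(u+u')+M^g\Bigr\},
\end{equation}
where
\[
u=\theta^{e+e'}\Phi_{e+e',z}(b),\qquad u'=\theta^{e}\Phi_{e,\bar z}(b),\qquad
M^g=\begin{cases}
\theta\,X^g_{\ell',\mu',1,\bar z}(b\cdot\bar z)&\text{if }\step(\ell,j)=(\ell',\mu'),\\
-g&\text{if }\ell=\halt.
\end{cases}
\]
The three options declare the segment too short, too long and correct, respectively. Each has weight at most $2\theta+4\theta^2\le3\theta$. The initial unknown is $X^1_{\ell_0,1,1,x}$. The system has $120|L|+12$ unknowns, \emph{whatever the value of $\theta$}.

Let $Y^g_{\ell,\mu}(w)$ be the value of $X^g_{\ell,\mu,1,z}$ when $b_z=0$ and $b_{\bar z}=w$. This is the situation just after a segment of length $w$ has ended. The equations never refer to $\theta^{b_o}$ and are symmetric in $x$ and $y$, so this value depends on neither $b_o$ nor $z$. The value of the system is $Y^1_{\ell_0,1}(1)$.

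\begin{lemma}\label{lem:machine}
Suppose that $w$ and $\mu w$ are positive integers.
\begin{enumerate}
\item[(a)] $Y^0_{\ell,\mu}(w)$ is a computable rational number.
\item[(b)] The difference $\Delta_{\ell,\mu}(w)=Y^0_{\ell,\mu}(w)-Y^1_{\ell,\mu}(w)$ is positive if the machine halts from $(\ell,\mu w)$, and is zero otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
When the current segment has length $w'$, we have $b_z=w'-1$ and $b_{\bar z}=w+w'-1$. Unfolding the first term of~\eqref{eq:X} and applying Lemma~\ref{lem:powers} gives
\begin{equation}\label{eq:Y}
Y^g_{\ell,\mu}(w)=\sum_{w'\ge1}\theta^{w'-1}\max\Bigl\{u+M^0,\ u'+M^0,\ \tfrac23(u+u')+M^g\Bigr\}.
\end{equation}
Here $u=\theta^{(e+e')w'}$ and $u'=\theta^{e(w+w')}$, and $M^g=\theta\,Y^g_{\step(\ell,w')}(w')$ if $\ell\ne\halt$. We have $u>u'$, $u=u'$ or $u<u'$ according as $w'<\mu w$, $w'=\mu w$ or $w'>\mu w$. If $u\neq u'$, the smaller is at most a quarter of the larger, so $\frac23(u+u')<\max\{u,u'\}$.

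(a) For $g=0$, the term $M^0$ is common to the three options. Thus $Y^0_{\ell,\mu}(w)=\tau_\mu(w)+Z_\ell$, where
\[
\tau_\mu(w)=\sum_{w'\ge1}\theta^{w'-1}\max\{u,u',\tfrac23(u+u')\},
\qquad Z_\ell=\sum_{w'\ge1}\theta^{w'-1}M^0 .
\]
The number $Z_\ell$ depends only on $\ell$. Split the first sum at $w'=\mu w$ and sum the geometric series. Since $ew=e'\mu w$, this gives $\tau_\mu(w)=A_\mu+B_\mu\theta^{(e+e'+1)\mu w}$ with computable rationals $A_\mu$ and $B_\mu$. Moreover $Z_\halt=0$, and for $\ell\ne\halt$,
\[
Z_\ell=\sum_{w'\ge1}\theta^{w'}\bigl(\tau_{\mu'}(w')+Z_{\ell'}\bigr),\qquad\text{where }(\ell',\mu')=\step(\ell,w').
\]
On each residue class of $w'$ modulo $6$, these sums are geometric. So the $Z_\ell$ satisfy a finite linear system with computable rational coefficients. Its solution is unique because $\sum_{w'\ge1}\theta^{w'}<1$.

(b) Iterating the equations from the zero function preserves $X^1\le X^0$. Hence $M^1\le M^0$ in the solution. The terms of~\eqref{eq:Y} with $w'\ne\mu w$ are therefore the same for both flags. For $w'=\mu w$, the maximum is $\frac43u+M^0$ if $g=0$, and is $\max\{u+M^0,\frac43u+M^1\}$ if $g=1$. Consequently
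\[
\Delta_{\ell,\mu}(w)=\theta^{\mu w-1}\cdot
\begin{cases}
\min\{u/3,\ 1\}&\text{if }\ell=\halt,\\
\min\{u/3,\ \theta\,\Delta_{\step(\ell,\mu w)}(\mu w)\}&\text{otherwise.}
\end{cases}
\]
If the machine halts, backward induction along its run gives $\Delta_{\ell,\mu}(w)>0$. If it does not, then $0\le\Delta_{\ell,\mu}(w)\le\theta^t\sup\Delta$ for every $t$, so $\Delta_{\ell,\mu}(w)=0$.
\end{proof}

\subsection{Embedding Age Equations in a Graph}\label{sec:embed}

\begin{proposition}\label{prop:embed}
From rationals $\gamma,\eta\in(0,1)$ and $n\in\mathbb Z_+$, one can compute a rational $\theta\in(0,1/4]$ with the following property. From every $\theta$-system $\mathcal E$ with $n$ unknowns, one can compute a strongly connected probabilistic graph with noise at most $\eta$, a node $h$, and rationals $C_0$ and $C_1>0$ such that, for the node-invariant discounting factor $\gamma$,
\[
\Cav(h)=C_0-C_1\,\val(\mathcal E).
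\]
Moreover, some age-based strategy is optimal from $h$.
\end{proposition}

The proof occupies this subsection and the next.

\subparagraph*{Parameters}
Let $Q$ be an index set of size $n$, and let
\[
S=\bigl(Q\cup\{\init,+,-,\bot\}\bigr)\times\{0,1,2,3,4\}^\Sigma .
\]
An element of $S$ is a \emph{state}. It consists of a \emph{mode} and one \emph{phase} for each letter. Choose a prime $m\ge|S|+3$. For an integer $J$, put
\[
\theta=\gamma^{Jm},\qquad \Lambda=1+\frac{Jm\,\eta}{1-\eta},\qquad \delta=\frac{\gamma(1-\eta)}{\Lambda}.
\]
As $J$ grows, $\delta$ has order $1/J$, whereas $\gamma^J$ decays exponentially. We can therefore compute a multiple $J$ of $m-1$ such that
\begin{equation}\label{eq:J}
J\ge2|S|^2(m-1),\qquad \theta\le\frac\eta{18},\qquad 3\delta+\gamma^J\le\gamma^m,\qquad \frac{5Jm\gamma^J}{1-\eta}\le\frac\delta2 .
\end{equation}
These choices depend only on $\gamma$, $\eta$ and $n$. Now let $\mathcal E$ be a $\theta$-system with index set $Q$.

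\subparagraph*{The controller}
We first realize $\mathcal E$ by a controller with state set $S$ that reads a random word. A \emph{draw} produces each letter of $\Sigma$ with probability $\eta/3$, and ends the current \emph{episode} with probability $1-\eta$. Draws are independent. An episode starts in mode $\init$ with all phases $0$. Reading $z$ advances the phase of $z$ along
\[
0\to1\to2\to3\to4\to2 .
\]
The mode evolves as follows.
\begin{itemize}
\item It remains $\init$ while the word read is a proper prefix of $oyxoyx$. The phases determine this prefix. The mode becomes $\bot$ on a mismatch (or if the phases fit no such prefix), and $q_0$ when the word is complete. In the latter case all phases are $2$ and the letter ages are $b^0$.
\item In a mode $q\in Q$, an option~\eqref{eq:option} of $q$ is chosen. The last letter read, say $z_0$, has $b_{z_0}=0$, so we absorb the constant $c$ into $c_{z_0}$. If the next letter is $z$, the next mode is $q'$ with probability $3p_{z,q'}/\eta$, is the sign of $c_z$ with probability $3\varepsilon|c_z|/\eta$, and is $\bot$ otherwise.
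\item The modes $+$, $-$ and $\bot$ are followed by $\bot$.
\end{itemize}
Here $\varepsilon>0$ is a rational so small that $3\varepsilon|c_z|/\eta\le1/2$ in all cases. Since $9\theta/\eta\le1/2$, the probabilities are well defined. Modes outside $Q$ are regarded as having a single option, with shortfall $0$.

Entering mode $\pm$ on the letter $z$ earns the \emph{gain} $\pm\theta^{b_z}$, where $b$ is taken before reading $z$. The total gain $\Gamma$ of an episode thus satisfies $|\Gamma|\le1$.

Give the potential $\varepsilon U_q(b)$ to a mode $q\in Q$, and potential $0$ to $+$, $-$, $\bot$ and the end of the episode. In a step from a mode in $Q$, the expected gain plus the expected new potential is $\varepsilon$ times the value of the chosen option. Potentials are bounded and episodes have finite expected length. By telescoping, any rule for choosing options on the basis of the past satisfies
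\begin{equation}\label{eq:gain}
\E[\Gamma]=\Gamma^*-\varepsilon\,\E[\text{total shortfall of the chosen options}],
\qquad \Gamma^*:=\varepsilon(\eta/3)^6\,\val(\mathcal E).
\end{equation}

\subparagraph*{Rings}
A \emph{ring} is a directed cycle on $\mathbb Z_m$. A robot that enters at $i$ and visits every node once finishes at $i-1$, so its last node identifies its first. Suppose that two successive such traversals start $T$ steps apart, at $i$ and at $i+d$, where $0\le d<m$. Then $m-d$ nodes are revisited after $T-d$ steps, and $d$ nodes after $T+m-d$ steps. The second traversal therefore costs $\gamma^T\kappa(d)$, where
\[
\kappa(d)=(m-d)\gamma^{-d}+d\gamma^{m-d}.
\]
We regard $\kappa$ as a function on $\mathbb Z_m$. For an injection $\iota\colon S\to\mathbb Z_m$, put $\kappa_\iota(s,s')=\kappa(\iota(s')-\iota(s))$. The next lemma shows that a chain of rings can carry a state at a prescribed price.

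\begin{lemma}\label{lem:kernel}
There is a computable rational $\beta>0$, depending only on $\gamma$ and $m$, with the following property. Given $\chi\colon S\times S\to\{-1,0,1\}$ that vanishes on the diagonal, one can compute injections $\iota_1,\dots,\iota_J\colon S\to\mathbb Z_m$ and a rational $\kappa^*$ such that
\[
\sum_{j=1}^J\kappa_{\iota_j}(s,s')=\kappa^*-\beta\chi(s,s')
\qquad\text{whenever }s\ne s'\text{ and }\chi(s',s)=0 .
\]
\end{lemma}

\begin{proof}
Write $F\equiv F'$ if $F-F'$ is constant off the diagonal of $S\times S$. Since $m$ is prime, $a\iota$ is an injection for $1\le a<m$, and $\sum_{a=1}^{m-1}\kappa_{a\iota}(s,s')=\sum_{d\ne0}\kappa(d)$ for $s\neq s'$. Hence
\begin{equation}\label{eq:cancel}
\sum_{a=1}^{m-1}\kappa_{a\iota}\equiv0,\qquad\text{that is,}\qquad -\kappa_\iota\equiv\sum_{a=2}^{m-1}\kappa_{a\iota}.
\end{equation}
For $1\le d\le m-2$, the quantity $\gamma^d\bigl(2\kappa(d)-\kappa(d-1)-\kappa(d+1)\bigr)$ is affine in $d$, with nonzero slope $(1-\gamma^m)(1-\gamma)^2/\gamma$. Choose $d\in\{2,3\}$ at which it does not vanish, and let $\beta=|2\kappa(d)-\kappa(d-1)-\kappa(d+1)|$.

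Fix distinct states $p$ and $p'$. For $i,i'\in\{0,1\}$, let $\iota_{ii'}$ send $p$ to $i$ and $p'$ to $d+i'$. On the remaining states, let all four maps agree with one injection into $\{5,\dots,m-1\}$. Put
\[
F=\sum_{i,i'\in\{0,1\}}(-1)^{i+i'}\kappa_{\iota_{ii'}} .
\]
On a pair that does not involve both $p$ and $p'$, the value of $\kappa_{\iota_{ii'}}$ is independent of $i$ or of $i'$. So $F$ vanishes except at $(p,p')$ and $(p',p)$, and $|F(p,p')|=\beta$. By~\eqref{eq:cancel}, each of $F$ and $-F$ is equivalent to a sum of $2(m-1)$ functions $\kappa_\iota$.

For each pair with $\chi(p,p')\ne0$, take the list of injections for whichever of $F$ and $-F$ has value $-\beta\chi(p,p')$ at $(p,p')$. Concatenate these lists. Then pad the result to length $J$ with lists of the form $(a\iota)_{1\le a<m}$.
\end{proof}

For $z\in\Sigma$, let $\chi_z(s,s')=\pm1$ if $s'$ has mode $\pm$ and the pair of $z$-phases of $s$ and $s'$ is $(2,3)$, $(3,4)$ or $(4,2)$. Otherwise let $\chi_z(s,s')=0$. Lemma~\ref{lem:kernel} gives injections $\iota^z_1,\dots,\iota^z_J$ and a constant $\kappa^*_z$.

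\subparagraph*{The graph}
The graph has a node $h$ and, for each letter $z$, a \emph{block} of $J$ rings with nodes $(z,j,i)$, where $1\le j\le J$ and $i\in\mathbb Z_m$. So $|V|=3Jm+1$. The actions are as follows.
\begin{itemize}
\item From $(z,j,i)$ the robot may move to $(z,j,i+1)$.
\item For $j<J$ and $s\in S$, it may move from $(z,j,\iota^z_j(s)-1)$ to $(z,j+1,\iota^z_{j+1}(s))$.
\item At $(z,J,\iota^z_J(s)-1)$ it has one further action for each option of the mode of $s$. This action makes a draw and performs one step of the controller from state $s$ with last letter $z$. If the episode ends, the robot moves to $h$. If the letter is $z'$ and the new state is $s'$, it moves to $(z',1,\iota^{z'}_1(s'))$.
\item The only action at $h$ does the same from the initial state of the controller.
\end{itemize}
The graph is strongly connected. Every action is deterministic or leads to $h$ with probability $1-\eta$, so the noise is at most $\eta$. The law of a draw does not depend on the action. We may therefore sample the whole sequence of draws in advance.

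An episode of the robot starts with a visit to $h$ and lasts until just before the next one. A \emph{round} is one passage through a block. A \emph{stay} is a maximal sequence of consecutive visits to one ring. The robot \emph{deviates} if it leaves a ring after fewer than $m$ visits, or remains in it after $m$ visits. A path without deviations is \emph{faithful}. Along a faithful path, each round takes $Jm$ steps and carries one state from the first ring to the last. Thus the robot simulates the controller, and the mean length of an episode is $\Lambda$.

\subparagraph*{The cost of faithful paths}
Given the draws, the \emph{idle path} is the faithful sequence of nodes obtained when the controller is modified to enter $\bot$, in place of $q_0$, after $oyxoyx$. It is generated by a finite irreducible Markov chain. By Lemma~\ref{lem:basic}(b), its average cost converges almost surely to a computable rational $C_0$.

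\begin{lemma}\label{lem:faithful}
On a faithful path, an episode with gain $\Gamma$ costs exactly $\beta\theta\,\Gamma$ less than the corresponding episode of the idle path with the same draws.
\end{lemma}

\begin{proof}
The two paths visit $h$, and begin their rounds, at the same times. So the visits to $h$ have the same costs. A state in which some phase is $1$ occurs only if the episode has not yet read $oyxoyx$ as a prefix, and up to that point the two episodes coincide. In particular, the first round ever made in a block is the same on both paths.

Consider a later round in block $z$, with state $s'$. Let $s$ be the state of the preceding round in that block, which began $T$ steps earlier. The later round costs $\gamma^T\sum_j\kappa_{\iota^z_j}(s,s')$.

Suppose that the two rounds lie in different episodes. Then $s'$ has $z$-phase $1$, so $\chi_z(s,s')=\chi_z(s',s)=0$. The cost is $\gamma^T\kappa^*_z$ if $s\ne s'$, and $\gamma^TJm$ if $s=s'$. Equality of the states requires both to have $z$-phase $1$. Hence it holds on one path exactly when it holds on the other, and the costs agree.

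Suppose that they lie in the same episode. Then the pair of $z$-phases is $(1,2)$, $(2,3)$, $(3,4)$ or $(4,2)$. So $s\ne s'$ and $\chi_z(s',s)=0$. Also $T=(b_z+1)Jm$, and the cost is
\[
\theta^{b_z+1}\kappa^*_z-\beta\theta\cdot\chi_z(s,s')\theta^{b_z}.
\]
The modes $\pm$ are entered only after all phases have reached $2$. Hence $\chi_z(s,s')\theta^{b_z}$ is exactly the gain earned on entering $s'$. On the idle path this gain is zero.
\end{proof}

Let $\sigma^*$ be the faithful strategy that always chooses the first option with shortfall $0$. It can be implemented as an age-based strategy. Indeed, a stay is complete exactly when the next node of the ring has age $m-1$, and the node at which it is complete determines the state. At the end of a round with mode in $Q$, the current letter has $b_z=0$, and for each other letter $z$ the least age in block $z$ is $b_zJm$.

Under $\sigma^*$, the gains of the episodes are independent and identically distributed, with mean $\Gamma^*$. By Lemma~\ref{lem:faithful} and the law of large numbers, the average cost converges almost surely to
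\begin{equation}\label{eq:Cstar}
C^*=C_0-\frac{\beta\theta\,\Gamma^*}{\Lambda}=C_0-C_1\val(\mathcal E),
\qquad C_1:=\frac{\beta\theta\varepsilon(\eta/3)^6}{\Lambda}.
\end{equation}
On a faithful path, immediate returns from $h$ to $h$ cost $\gamma$ and almost surely have frequency $(1-\eta)/\Lambda$. Every other repeated visit has age at least $J$. Hence $\delta\le C^*\le\delta+\gamma^J$, and~\eqref{eq:J} gives
\begin{equation}\label{eq:margin}
C^*\ge\delta\qquad\text{and}\qquad\gamma^m-C^*\ge2\delta .
\end{equation}

\subsection{Deviations Do Not Pay}

By deviating, the robot can change the state of the controller. We show that the loss expressed by~\eqref{eq:margin} outweighs anything gained in this way.

Fix an arbitrary strategy. We couple its path with a faithful \emph{shadow path} that uses the same draws. In each episode, the shadow copies the robot until the robot first deviates. It then finishes the episode faithfully, always choosing the first option and using independent randomness for the controller's transitions. The round containing the first deviation, and all later rounds of that episode, are called \emph{spoiled}.

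For an episode $i$ that the robot begins, let $\Gamma_i$ be the gain of the shadow, $D_i$ the indicator of a deviation, and $P_i$ the number of spoiled rounds of the shadow. Let $\E_i$ denote expectation conditional on everything in the earlier episodes. Define the \emph{regret}
\[
\zeta_i=\beta\theta\,\E_i[\Gamma^*-\Gamma_i]+\tfrac\delta2\,\E_i[D_i].
\]
The shadow chooses its options on the basis of the past, so both terms are non-negative by~\eqref{eq:gain}.

\begin{lemma}\label{lem:deviate}
Under every strategy, $\cav(\pi)\ge C^*$ almost surely. The inequality is almost surely strict on the event that only finitely many episodes are completed. It is also almost surely strict on the event that all episodes are completed and $\liminf_k\frac1k\sum_{i\le k}\zeta_i>0$.
\end{lemma}

\begin{proof}
If only finitely many episodes are completed, then almost surely the robot remains in one ring forever. In that case $\cav(\pi)=\gamma^m>C^*$.

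Otherwise, consider the first $k$ episodes. Let $T_k$ and $c_k$ be their total length and cost for the robot, and $T'_k$ and $c'_k$ those for the shadow. Let $n^+_k$ and $n^-_k$ be the sums of $(t-m)^+$ and $(m-t)^+$ over the lengths $t$ of the robot's stays. Then
\begin{equation}\label{eq:lengths}
T_k=T'_k+n^+_k-n^-_k,\qquad n^+_k+n^-_k\ge\sum_{i\le k}D_i .
\end{equation}

Discard from the shadow the first visit ever made to each node. These visits cost at most $|V|$ in total. For each episode with a deviation, also discard the visits in spoiled rounds and the first visit to each node after those rounds. This removes at most $JmP_i+|V|\le5JmP_i$ further visits, each of cost at most $\gamma^J$.

Each remaining visit lies in the same unspoiled stretch as the previous visit to its node. That stretch occurs verbatim in the robot's path, so the robot pays the same cost there. In addition, in its spoiled rounds the robot makes $n^+_k$ visits of age $m$. Thus
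\begin{equation}\label{eq:costs}
c_k\ge c'_k+\gamma^mn^+_k-5Jm\gamma^J\sum_{i\le k}P_i-|V| .
\end{equation}

Almost surely $T'_k=\Lambda k+o(k)$. By Lemma~\ref{lem:faithful} and~\eqref{eq:Cstar}, it follows that
\[
c'_k-C^*T'_k=\beta\theta\sum_{i\le k}(\Gamma^*-\Gamma_i)+o(k).
\]
Combining this with \eqref{eq:margin}, \eqref{eq:lengths} and~\eqref{eq:costs}, we obtain
\[
c_k-C^*T_k\ \ge\ \delta n^+_k+\sum_{i\le k}\xi_i+o(k),
\qquad \xi_i:=\beta\theta(\Gamma^*-\Gamma_i)+\delta D_i-5Jm\gamma^JP_i .
\]

The draws after a deviation are independent of the decision to deviate. Hence $\E_i[P_i]=\E_i[D_i]/(1-\eta)$, and~\eqref{eq:J} gives $\E_i[\xi_i]\ge\zeta_i$. Put $\xi_i=0$ for episodes that are never begun. The $\xi_i$ have uniformly bounded second moments, because $P_i$ is at most the geometrically distributed number of letters in episode $i$. The strong law for martingale differences with bounded variances~\cite{HH80} gives $\sum_{i\le k}(\xi_i-\E_i[\xi_i])=o(k)$ almost surely. Therefore
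\[
c_k-C^*T_k\ \ge\ \delta n^+_k+\sum_{i\le k}\zeta_i+o(k),
\qquad\text{while}\qquad k\le T_k\le n^+_k+\Lambda k+o(k).
\]
With $\zeta=\liminf_k\frac1k\sum_{i\le k}\zeta_i\ge0$, we conclude that $\cav(\pi)\ge C^*+\min\{\delta,\zeta/\Lambda\}$.
\end{proof}

Thus $\Cav(h)=C^*$ and $\sigma^*$ is optimal. This completes the proof of Proposition~\ref{prop:embed}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}(a), the instances with $\Rav(v_0)<R$ are recursively enumerable. So the problem is in $\Pi^0_1$.

Given a machine, apply Proposition~\ref{prop:embed} with $n=120|L|+12$ to obtain $\theta$. Build the $\theta$-system of Section~\ref{sec:machine}, and then its graph. By Lemma~\ref{lem:machine}(a), we can compute the rational
\[
R=\frac\lambda{1-\gamma}\bigl(1-C_0+C_1Y^0_{\ell_0,1}(1)\bigr).
\]
Then $\Rav(h)=R-\frac{\lambda C_1}{1-\gamma}\Delta_{\ell_0,1}(1)$. By Lemma~\ref{lem:machine}(b), we have $\Rav(h)\ge R$ if and only if the machine does not halt from $(\ell_0,1)$.
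\end{proof}

\noindent\emph{Remark.}
These instances all satisfy $\Rav(h)\le R$. So it is also undecidable whether $\Rav(v_0)=R$.

\section{Probabilistic Transitions: Strategy Complexity}

The augmented node contains everything in the history that affects future rewards. Age-based strategies are thus the natural stationary policies of the model. Even when optimal ones exist, they may be impossible to implement.

\begin{theorem}\label{thm:strategy}
Fix rationals $\lambda>0$ and $\gamma,\eta\in(0,1)$. There is a strongly connected probabilistic graph with noise at most $\eta$ and an initial node such that, for the node-invariant parameters $\lambda$ and $\gamma$:
\begin{enumerate}
\item an optimal age-based strategy exists, but no computable age-based strategy is optimal;
\item no (deterministic) finite-memory strategy is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A_0,A_1\subseteq\mathbb N$ be disjoint recursively enumerable sets such that no decidable set contains $A_0$ and avoids $A_1$. For every recursively enumerable set $A$, some two-counter machine halts from the counter values $(2^n,0)$ exactly when $n\in A$~\cite[Chapter~14]{Minsky67}. Put $w_n=2^{2^n}$. We obtain a machine with two locations $\ell_0$ and $\ell_1$ that halts from $(\ell_i,w_n)$ if and only if $n\in A_i$.

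Add to its system a new initial unknown $I$, with the two options $i=0,1$ in
\[
I(b)=\theta\,I(b\cdot o)+\theta\max_{i\in\{0,1\}}\Bigl\{X^1_{\ell_i,1,1,y}(b\cdot y)+X^0_{\ell_{1-i},1,1,y}(b\cdot y)\Bigr\}.
\]
When $b_x=w_n-1$, the value of option $i$ is a quantity independent of $i$, minus $\theta\Delta_{\ell_i,1}(w_n)$. By Lemma~\ref{lem:machine}(b), if $n\in A_i$ then option $i$ has positive shortfall there.

Apply Proposition~\ref{prop:embed} to this system, which has $120|L|+13$ unknowns. The resulting graph has an optimal age-based strategy from $h$.

Let $\rho_n$ be the faithful path from $h$ that reads $oyxoyx\,o^{w_n-1}$ and keeps the mode $I$ after the first six letters. It ends at the last node of a round, with $b_x=w_n-1$. In every episode, the shadow begins with $\rho_n$ with conditional probability $p_n=(\eta/3)^6\theta^{w_n-1}$, whichever options it chooses. The path $\rho_n$ visits $h$, and it visits every other node at least twice. Hence the augmented node at its end does not depend on earlier episodes, and can be computed from $n$.

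Suppose that $\sigma$ is optimal, and is either computable and age-based, or finite-memory. By Lemma~\ref{lem:deviate}, almost surely $\cav(\pi)=C^*$ and all episodes are completed. If $\sigma$ is age-based, call every episode \emph{marked}. If $\sigma$ is finite-memory, some reachable bottom component of the induced finite Markov chain contains $h$ together with some memory state. Call an episode marked if it begins in that memory state. In both cases, with positive probability the marked episodes have positive density. In both cases, the action $a_n$ that $\sigma$ prescribes after $\rho_n$ is the same in all marked episodes and is computable from $n$.

Let $n\in A_i$, and suppose that $a_n$ is not the action for option $1-i$. Consider a marked episode in which the shadow begins with $\rho_n$. Either the robot deviates, or it follows $\rho_n$ and then chooses option $i$. By~\eqref{eq:gain}, every marked episode therefore has regret at least
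\[
p_n\min\bigl\{\delta/2,\ \beta\theta^2\varepsilon\,\Delta_{\ell_i,1}(w_n)\bigr\}>0 .
\]
By Lemma~\ref{lem:deviate}, $\cav(\pi)>C^*$ with positive probability, contradicting optimality.

It follows that the decidable set $\{n\mid a_n\text{ is the action for option }1\}$ contains $A_0$ and avoids $A_1$. This is impossible.
\end{proof}

\noindent\emph{Remark.}
The theorem does not exclude computable optimal strategies with other kinds of unbounded memory, such as a strategy that counts steps and switches to ever finer approximations.

\section{Adversarial Transitions: Deciding $\Rav(v)\ge R$}

We now turn to the two-player turn-based setting of~\cite{DGMPS17}. The nodes are partitioned between the robot and an adversary, and the owner of the current node chooses its successor. There are no probabilistic moves, and strategies are deterministic. Here $\Rav(v)$ is the supremum, over the robot's strategies, of the infimum of $\rav(\pi)$ over the paths from $v$ consistent with the strategy.

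\begin{theorem}\label{thm:games}
In a two-player turn-based robot routing game with rational $\lambda(v)\ge0$ and $\gamma(v)\in(0,1)$, the robot has an optimal finite-memory strategy from every node $v_0$. Given the game, $v_0$ and a rational $R$, it is decidable whether $\Rav(v_0)\ge R$.
\end{theorem}

The original deterministic problem with discounting factors below $1$ is the case in which the adversary owns no nodes. So the probabilistic moves in Theorems~\ref{thm:main} and~\ref{thm:strategy} cannot be dispensed with.

Call positions $i<j$ of a path $\pi$ an \emph{$R$-good pair} if $\pi[i]=\pi[j]$, every age at time $j$ is at least the corresponding age at time $i$, and the rewards at times $i,\dots,j-1$ have average at least $R$.

\begin{lemma}\label{lem:good}
Every infinite path $\pi$ with $\rav(\pi)\ge R$ has an $R$-good pair.
\end{lemma}

\begin{proof}
Allow infinite ages, and put $f_v(\infty)=\lambda(v)/(1-\gamma(v))$. The space $\overline V=V\times(\mathbb Z_+\cup\{\infty\})^V$ is compact, metrizable and countable. The reward and the age update are continuous on it. Let $\Omega\subseteq\overline V^{\mathbb N}$ be the closure of the set of suffixes of the sequence of augmented nodes of $\pi$. Every element of $\Omega$ obeys the age update. Let $F_t(\omega)$ be the reward at position $t$ of $\omega\in\Omega$.

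Any weak limit point of the empirical measures of these suffixes is shift-invariant and gives $F_0$ mean at least $R$. By ergodic decomposition, some ergodic invariant probability measure $\nu$ on $\Omega$ does so too. Since $\overline V$ is countable, there is an $s\in\overline V$ for which the set $B=\{\omega\mid\omega[0]=s\}$ has positive measure. Let $\tau$ be the first return time to $B$, which is almost surely finite. Kac's return-time formula (see~\cite{Petersen83}) gives
\[
\int_B\ \sum_{t<\tau}(F_t-R)\,d\nu=\int_\Omega(F_0-R)\,d\nu\ge0 .
\]
So there are $\omega\in\Omega$ and $\tau\ge1$ with $\omega[0]=\omega[\tau]=s$ and $\sum_{t<\tau}(F_t(\omega)-R)\ge0$. Every node that $\omega$ visits before time $\tau$ has finite age in $\omega[\tau]$, and hence in $\omega[0]$.

Some suffix of $\pi$, starting at a position $i$, agrees with $\omega$ in the nodes at times $0,\dots,\tau$ and in all ages that are finite in $s$. This is because these conditions define a neighborhood of $\omega$. Its first $\tau$ rewards are then those of $\omega$. The nodes visited in these steps have the same ages at times $i$ and $i+\tau$, and all other ages have increased. Thus $i$ and $i+\tau$ form an $R$-good pair.
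\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
Capping all ages at $K$ gives a finite mean-payoff game. Its values are computable, and the robot has a memoryless strategy $\sigma_K$ that is optimal from every position~\cite{EM79,ZP96}. The initial ages affect only first visits, so the value $R_K(v)$ depends only on the node $v$. With $\epsilon_K=\max_v\lambda(v)\gamma(v)^K/(1-\gamma(v))$, we have
\begin{equation}\label{eq:sandwich}
R_K(v)\le\Rav(v)\le R_K(v)+\epsilon_K .
\end{equation}

Suppose that $\Rav(v_0)\ge R$, where $R$ is real. We first construct a strategy that guarantees $\rav\ge R$. Let $V'=\{v\mid\Rav(v)\ge R\}$. By~\eqref{eq:sandwich}, there is a $K_0$ such that $V'=\{v\mid R_K(v)\ge R-\epsilon_K\}$ for all $K\ge K_0$. Started in $V'$ with any ages, $\sigma_K$ therefore keeps the play in $V'$. It collects at least $t(R-\epsilon_K)-B_K$ in the first $t$ steps, for some constant $B_K\ge1$. Play $\sigma_{K_0},\sigma_{K_0+1},\dots$ in turn, using $\sigma_K$ for $\lceil K(B_{K_0}+\dots+B_{K+1})\rceil$ steps. The accumulated constants are negligible compared with the elapsed time, and $\epsilon_K\to0$. So every consistent path has $\rav\ge R$.

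Cut each branch of the tree of consistent paths at the first position that completes an $R$-good pair. By Lemma~\ref{lem:good} and K\"onig's lemma, the result is finite. It is an \emph{$R$-certificate}: a finite tree of paths from $v_0$ whose inner vertices have one child at the robot's nodes and all children at the adversary's nodes, and in which every leaf forms an $R$-good pair with an ancestor.

Conversely, any $R$-certificate yields a finite-memory strategy. The robot follows the tree, and on reaching a leaf it resets its memory to the matching ancestor. A reset does not increase the ages recorded in the tree, and the age update is monotone. So the true ages always dominate the recorded ones, and the true rewards dominate the recorded rewards.

For a vertex $u$ at depth $t$, let $\Psi(u)$ be the sum of the first $t$ recorded rewards on its branch, minus $tR$. A step down the tree increases $\Psi$ by at most the true reward minus $R$, and a reset does not increase $\Psi$. Hence the robot collects at least $tR+\min\Psi$ in its first $t$ steps, and $\rav\ge R$.

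Thus $\Rav(v_0)\ge R$ if and only if an $R$-certificate exists. Taking $R=\Rav(v_0)$ gives an optimal finite-memory strategy. For rational $R$, search in parallel for an $R$-certificate and for a $K$ with $R_K(v_0)+\epsilon_K<R$. Exactly one of the two searches succeeds.
\end{proof}

\section{Conclusion and Open Problems}

We have shown that probabilistic transitions make the exact infinite-horizon robot routing problem undecidable, even with identical nodes and arbitrarily small noise. The approximation algorithm of~\cite{DGMPS17} extends to this setting, but it cannot be turned into an exact decision procedure. Against a turn-based adversary, with all discounting factors below $1$, the decision problem is decidable and the robot needs only finite memory.

Our graphs are large and directed, and their transition probabilities are tuned to the machine being simulated. We do not know whether the problem remains undecidable when the only uncertainty is that each move fails with one fixed probability and leaves the robot in place. We also do not know how many nodes undecidability requires. For two-player games, our decision procedure comes with no complexity bound. Finally, our results do not cover the other extensions proposed in~\cite{DGMPS17}, in which the robot observes the accumulated rewards or needs time to collect them.

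\appendix
\section{Missing Proofs from Section~\ref{sec:problem}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) As in~\cite{DGMPS17}, cap all ages at $K$. This gives a finite MDP on $V\times\{1,\dots,K\}^V$, whose strategies correspond to those of the probabilistic graph. Capping lowers each reward by at most $\epsilon_K=\max_v\lambda(v)\gamma(v)^K/(1-\gamma(v))$. The optimal limit-average reward of a finite MDP is computable by linear programming, and it is the same for both orders of expectation and limit (see~\cite{Puterman94}). Both versions of $\Rav(v_0)$ lie within $\epsilon_K$ of this number, and $\epsilon_K\to0$.

(b) Charge the cost of each repeated visit to the preceding visit of the same node. A visit to $v$ is then charged $\gamma^{\tau_v}$, where $\tau_v\ge1$ is the time until the next visit to $v$. This changes every partial sum of costs by at most $|V|$.

Let $P$ be the transition matrix of the chain, $\nu$ its stationary distribution, and $v(s)$ the label of the state $s$. By the ergodic theorem, the average charge converges almost surely to $\sum_s\nu(s)\,\phi_{v(s)}(s)$, where $\phi_v(s)=\E_s[\gamma^{\tau_v}]$. This holds from every initial state, because $\nu$ has full support. The numbers $\phi_v(s)$ satisfy
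\[
\phi_v(s)=\gamma\sum_{s':\,v(s')=v}P(s,s')+\gamma\sum_{s':\,v(s')\ne v}P(s,s')\,\phi_v(s').
\]
Since $\gamma<1$, this rational linear system has a unique solution. Hence the $\phi_v(s)$, like the $\nu(s)$, are computable rationals.
\end{proof}

\end{document}
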